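# A Second-Moment Proof of the Regret Bounds for Dynamic Pricing with Strategic Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who prices on reported features gives buyers a reason to misreport them. Liu, Yang, Wang and Sun proved that an explore-then-commit policy which corrects for misreporting has regret $O(\sqrt{T})$ over $T$ periods. Their proof rests on a leave-one-out stability analysis of the maximum likelihood estimator. We replace that analysis by one deterministic inequality and the formula for the variance of a sample mean. The resulting proof is self-contained and uses no concentration inequality. It applies to the same policy and keeps the dependence on the horizon, the dimension and the manipulation cost. When the cost is unknown, we show that a single returning buyer is enough. The repeat buyer rate then contributes only an additive constant to the regret.

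## 1 Introduction

Firms often quote prices that depend on what a customer reports, and a customer may find it worthwhile to report something false. Liu, Yang, Wang and Sun (2025), hereafter LYWS, study a seller who must learn demand from such customers. Their seller alternates between two phases. In the first, prices are random, so buyers report truthfully. In the second, the seller estimates each buyer's manipulation and subtracts it before pricing.

The main theorem of LYWS, their Theorem 2, bounds the regret of this policy by
$$\sqrt{C_1^*+C_2^*/\lambda_A^2}\,\sqrt{(d+1)T},$$
where $d$ is the number of features and $\lambda_A$ is the least eigenvalue of the cost matrix. Their Theorem 3 extends the $\sqrt T$ rate to an unknown cost matrix. We give simpler proofs of both theorems. We do not revisit their lower bounds.

### 1.1 Our Contribution

The hard step is to show that the maximum likelihood estimate from $n$ truthful buyers has mean squared error $O((d+1)/n)$. The likelihood controls the error $\Delta$ only through the empirical second moment matrix $H$ of the features, and $H$ may be singular. We move the difference between $H$ and its mean $\Sigma$ to the other side of the optimality condition. This gives, for every sample,
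$$\|\Sigma^{1/2}\Delta\|\le \frac{\|\Sigma^{-1/2}S\|}{\mu}+2W_\theta\,\|\Sigma^{-1/2}(H-\Sigma)\|_F .$$
Here $S$ is the average score at the true parameter, $\mu$ is a curvature constant, and $2W_\theta$ is the diameter of the parameter set. Both terms on the right are norms of centered sample means, so two variance computations finish the step.

For an unknown cost, LYWS estimate the manipulation direction by least squares and track the number of returning buyers. We observe that this estimate is a convex combination of vectors, each of which is already accurate. The number of returning buyers therefore stops mattering once it is positive.

### 1.2 Related Literature

#### 1.2.1 Contextual Dynamic Pricing

That revenue loss is quadratic in the pricing error is a standard tool (Broder and Rusmevichientong, 2012; Javanmard and Nazerzadeh, 2019). The model, the policies and the reduction from regret to estimation error are those of LYWS. We only arrange the reduction so that it serves both policies.

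Later work changes the model. Liu and Sun (2025) add fairness constraints. Zou, Li and Zheng (2026) treat sparse valuations and unknown noise, with a different policy and empirical process methods. They also relax the requirement on returning buyers, whose number may grow at the scale of the exploration length.

#### 1.2.2 Error Bounds for Maximum Likelihood

LYWS follow the stability method of Koren and Levy (2015) and Xu and Wang (2021). The shortest version of that method known to us is due to Gonen and Shalev-Shwartz (2018), and it also covers misspecified models. It relates the risk to $n$ leave-one-out estimators, bounds their stability, and preconditions by $H$, treating singular $H$ separately. For pricing, one must then convert excess risk to parameter error. Our proof needs none of these steps.

Another route uses matrix concentration to make $H$ well conditioned with high probability. For truthful buyers, Zhao, Jiang and Yu (2024) obtain regret $O(\sqrt{dT\log T})$ in this way, for sufficiently large $T$.

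Our ingredients are known. Bounding the displacement of a minimizer by a perturbation of the gradient is classical (Bonnans and Shapiro, 2000). Normalizing $H-\Sigma$ on one side only and taking its Hilbert–Schmidt variance is a device from kernel ridge regression (Caponnetto and De Vito, 2007; Lin, Guo and Zhou, 2017). Our point is that, on a bounded parameter set, these two ideas give the whole estimate.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb I$ for an indicator.

### 1.4 Paper Organization

Section 2 gives the model, Sections 3 and 4 recall the policies, and Section 5 states the results. All proofs are in the supplementary sections after the references.

## 2 Problem Setting

The buyer in period $t$ has true features $x_t^0=(\tilde x_t^0,1)\in\mathbb R^{d+1}$ and valuation $v_t=\theta_0^\top x_t^0+z_t$. The parameter $\theta_0=(\beta_0,\alpha_0)$ is unknown to the seller. The features are i.i.d. The noises $z_t$ are i.i.d. and independent of the features, with known distribution function $F$ and density $f$. The seller receives a report $x_t=(\tilde x_t,1)$, posts a price $p_t$, and observes $y_t=\mathbb I(v_t\ge p_t)$.

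### 2.1 Clairvoyant Policy and Performance Metric

When $\theta_0^\top x_t^0=u$, the price $p$ earns $r_u(p)=p[1-F(p-u)]$ on average. The best price is
$$g(u)=u+\phi^{-1}(-u),\qquad\text{where }\phi(w)=w-\frac{1-F(w)}{f(w)} .$$
A clairvoyant seller posts $p_t^*=g(\theta_0^\top x_t^0)$, and
$$\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\big[p_t^*\,\mathbb I(v_t\ge p_t^*)-p_t\,\mathbb I(v_t\ge p_t)\big].$$
Our bounds are uniform over all $\theta_0$ and all feature distributions that satisfy the assumptions below with the same constants. They therefore also bound the worst-case regret.

### 2.2 Feature Manipulation

Shifting the report by $\delta_t=\tilde x_t-\tilde x_t^0$ costs the buyer $\frac12\delta_t^\top A\delta_t$.

**Assumption 1.** The matrix $A$ is symmetric positive definite, with least eigenvalue $\lambda_A$.

If the seller announces a random price, then $\delta_t=0$. Otherwise the buyer minimizes $g(\theta_0^\top x_t)+\frac12\delta_t^\top A\delta_t$. We use only the first-order condition,
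$$\delta_t=\gamma s_t,\qquad\text{where }\gamma=-A^{-1}\beta_0,\quad s_t=g'(\theta_0^\top x_t).\tag{1}$$

### 2.3 Regularity Conditions

**Assumption 2.** $\|x_t^0\|\le W_x$ and $\theta_0\in\Theta=\{\theta:\|\theta\|_1\le W_\theta\}$. We put $W=W_xW_\theta$.

**Assumption 3.** The clairvoyant's expected revenue per period is at most a known constant $B$.

**Assumption 4.** $F$ is strictly increasing, and both $F$ and $1-F$ are log-concave. The derivative $f''$ exists and is bounded on bounded intervals.

**Assumption 5.** $\Sigma=\mathbb E[x_t^0x_t^{0\top}]$ has least eigenvalue $\lambda_{\min}>0$.

**Remark 1.** These are the five assumptions of LYWS, with two repairs.

First, LYWS require $v_t\in(0,B)$. This implies Assumption 3, but it cannot hold when $F$ is strictly increasing on $\mathbb R$. The weaker form admits Gaussian and logistic noise, for example whenever $B\ge g(W)$.

Second, LYWS state their derivative bounds on $[-W,B]$ but use them outside that interval. Residuals $p-\theta^\top x$ can approach $B+W$, and manipulated indices can fall below $-W$. We take each constant over the interval on which it is used.

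## 3 Strategic Pricing with Known Marginal Cost

Let $\psi_1=-\log(1-F)$ and $\psi_0=-\log F$. Both functions are convex.

**Algorithm 1 (LYWS).** The inputs are $B$, an integer $\ell_0\ge1$, and $C_a>0$. Set $\ell_k=2^{k-1}\ell_0$ and $a_k=\lfloor\sqrt{C_a\ell_k}\rfloor$ for $k\ge1$. Episode $k$ consists of the periods $\ell_k\le t<2\ell_k$.

1. *Exploration.* In the first $a_k$ periods, post independent prices uniform on $(0,B)$.
2. *Estimation.* From these periods, compute a maximum likelihood estimate
$$\hat\theta_k=(\hat\beta_k,\hat\alpha_k)\in\arg\min_{\theta\in\Theta}\sum_i\psi_{y_i}(p_i-\theta^\top x_i).\tag{2}$$
3. *Exploitation.* In each remaining period, put $\hat s_t=g'(\hat\theta_k^\top x_t)$ and $\hat\delta_t=-A^{-1}\hat\beta_k\hat s_t$, and post
$$p_t=g\big(\hat\theta_k^\top x_t-\hat\beta_k^\top\hat\delta_t\big).\tag{3}$$

If $a_k\ge\ell_k$, the whole episode is exploration. As in the algorithm of LYWS, the clock starts at $t=\ell_0$. To count buyers from $1$ instead, replace $T$ in our bounds by $T+\ell_0-1\le \ell_0T$.

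## 4 Strategic Pricing with Unknown Marginal Cost

A buyer who appears in both phases reveals both her true and her manipulated features. Let $\mathcal M$ be the set of exploitation periods $i$ so far whose shift $\delta_i$ has been revealed in this way.

**Algorithm 2 (LYWS).** Run Algorithm 1 with a different $\hat\delta_t$ in (3).

- If the buyer's true features are on record, take $\hat\delta_t=\delta_t$.
- Otherwise, if $\mathcal M=\emptyset$, take $\hat\delta_t=0$.
- Otherwise take $\hat\delta_t=\hat\gamma\hat s_t$, where $\hat\gamma$ is the least squares estimate
$$\hat\gamma=\frac{\sum_{i\in\mathcal M}\hat s_i\delta_i}{\sum_{i\in\mathcal M}\hat s_i^2},\qquad \hat s_i=g'(\hat\theta_k^\top x_i).\tag{4}$$

**Definition 1.** The repeat buyer rate is at least $\tau\in(0,1]$ if $|\mathcal M|\ge\lfloor\tau\sum_{j=1}^{k-1}\ell_j\rfloor$ at the start of every episode $k$.

This is the lower bound on $|\mathcal M|$ that LYWS use in proving their Lemma 2, rounded down.

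## 5 Regret Analysis

We use some standard properties of $g$, proved in Lemma S1. We have $g>0$ and $0\le g'<1$, and $g''$ is bounded on bounded intervals. There is also a constant $L>0$, depending only on $F$ and $W$, such that
$$r_u(g(u))-r_u(p)\le L\,(p-g(u))^2\qquad(|u|\le W,\ p\ge0).\tag{5}$$

By (1), $\|\delta_t\|\le\|\gamma\|\le W_\theta/\lambda_A$. So every report has norm at most $R=W_x+W_\theta/\lambda_A$. On the interval $[-W_\theta R,W_\theta R]$, let $G=\sup|g''|$ and $c=\min g'$. Writing $\Delta_k=\hat\theta_k-\theta_0$, we obtain for every report
$$|\hat s_t-s_t|\le GR\,\|\Delta_k\|.\tag{6}$$

### 5.1 Regret Analysis under Known Marginal Cost

Let $J=[-W,B+W]$, and define
$$C_{up}=\max_{y\in\{0,1\},\,w\in J}|\psi_y'(w)|,\qquad C_{down}=\min_{y\in\{0,1\},\,w\in J}\psi_y''(w).$$

**Lemma 1.** Under Assumptions 2, 4 and 5, there is a constant $K$, depending only on $F$, $B$ and $W$, such that the estimate (2) satisfies
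$$\lambda_{\min}\,\mathbb E\|\Delta_k\|^2\le\mathbb E\big[\Delta_k^\top\Sigma\Delta_k\big]\le\frac{K(d+1)}{a_k+1}.$$
If $C_{down}>0$, one may take $K=2(C_{up}/C_{down}+2W)^2\le8C_{up}^2/C_{down}^2$.

The case $C_{down}>0$ recovers Lemma 1 of LYWS up to an absolute factor. Their constants are infinite when $C_{down}=0$.

For $D\ge0$, put
$$Q(D)=2LK\Big(1+\frac{W_\theta^2D^2}{\lambda_{\min}\lambda_A^2}\Big).$$

**Theorem 1** (Theorem 2 of LYWS). Let Assumptions 1–5 hold, and let $Q=Q(1+W_\theta GR)$. For every $C_a>0$ and every $T$, Algorithm 1 satisfies
$$\mathrm{Regret}(T)\le4\Big(B\sqrt{C_a}+\frac{Q(d+1)}{\sqrt{C_a}}\Big)\sqrt T.\tag{7}$$
In particular, for $C_a=Q(d+1)/B$,
$$\mathrm{Regret}(T)\le\sqrt{C_1^*+\frac{C_2^*}{\lambda_A^2}}\,\sqrt{(d+1)T},$$
where $C_1^*=128BLK$ and $C_2^*=C_1^*W_\theta^2(1+W_\theta GR)^2/\lambda_{\min}$.

LYWS also tune $C_a$ in their proof. Our $L$, $G$ and $1+R^2$ play the roles of their $M_f+BM_{f'}/2$, $C_{g''}$ and $C_x$. With this correspondence the constants agree up to absolute factors, except that our $C_1^*$ does not contain the condition number of $\Sigma$. In both proofs, $C_2^*$ involves $\lambda_A$ through the radius of the reports.

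### 5.2 Regret Analysis under Unknown Marginal Cost

Here we need $c>0$, since otherwise (4) may be $0/0$. LYWS need the same for their constant $c_{g'}$. They deduce it from log-concavity, which gives only $c\ge0$. It does hold whenever $\psi_1''>0$, as for Gaussian and logistic noise.

**Lemma 2.** Let Assumptions 1, 2 and 4 hold, and let $c>0$. In every exploitation period $t$ of episode $k$ with $\mathcal M\ne\emptyset$,
$$\|\hat\gamma-\gamma\|\le\varepsilon_k\quad\text{and}\quad\|\hat\delta_t-\delta_t\|\le2\varepsilon_k,\qquad\text{where }\varepsilon_k=\frac{W_\theta GR}{c\lambda_A}\|\Delta_k\|.$$

The lemma is deterministic and does not involve $|\mathcal M|$.

**Theorem 2** (a stronger form of Theorem 3 of LYWS). Let Assumptions 1–5 hold, let $c>0$, and let the repeat buyer rate be at least $\tau$. Put $Q=Q(2W_\theta GR/c)$ and $C_4^*=2LW_\theta^4(\ell_0+2)$. Then Algorithm 2 satisfies (7) with $C_4^*/(\tau\lambda_A^2)$ added to the right side. In particular, for $C_a=Q(d+1)/B$ and $C_3^*=8\sqrt{BQ}$,
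$$\mathrm{Regret}(T)\le C_3^*\sqrt{(d+1)T}+\frac{C_4^*}{\tau\lambda_A^2}.$$

The bound of LYWS has the same form, with the last term multiplied by $(d+1)\sqrt T$. Here $\tau$ affects only the wait for the first returning buyer.

**Remark 2.** Like LYWS, we keep the i.i.d. model when buyers return. Independence in the exploitation periods is used only in the identity $\mathbb E(\Delta_k^\top x_t^0)^2=\mathbb E[\Delta_k^\top\Sigma\Delta_k]$. Without it, one can use $(\Delta_k^\top x_t^0)^2\le W_x^2\|\Delta_k\|^2$. Both theorems then hold with the summand $1$ in $Q(D)$ replaced by $W_x^2/\lambda_{\min}$ and the constants adjusted accordingly.

# Supplementary Materials

Section S.1 proves Lemma 1 and Theorem 1, and Section S.2 proves Lemma 2 and Theorem 2. Section S.3 checks the properties of $g$ and treats the case $C_{down}=0$. We drop the episode index from $\hat\theta$, $\hat\beta$ and $\Delta$.

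## S.1 Proofs for Known $A$

### S.1.1 Proof of Lemma 1

Suppose that $\mu=C_{down}>0$, and write $n=a_k$. If $n=0$, then $\Delta^\top\Sigma\Delta\le4W^2\le K$. So let $n\ge1$. Reports are truthful during exploration, so the data $(x_i,p_i,y_i)$ are i.i.d. Put
$$w_i=p_i-\theta_0^\top x_i,\qquad \hat w_i=p_i-\hat\theta^\top x_i,\qquad S=\frac1n\sum_i\psi_{y_i}'(w_i)\,x_i,\qquad H=\frac1n\sum_ix_ix_i^\top .$$

*The deterministic inequality.* Both $w_i$ and $\hat w_i$ lie in $J$, and $w_i-\hat w_i=\Delta^\top x_i$. Hence
$$\big[\psi_{y_i}'(w_i)-\psi_{y_i}'(\hat w_i)\big]\,\Delta^\top x_i\ge\mu\,(\Delta^\top x_i)^2.\tag{S1}$$
Moving from $\hat\theta$ toward $\theta_0$ stays in $\Theta$ and cannot decrease the objective in (2). So $\sum_i\psi_{y_i}'(\hat w_i)\Delta^\top x_i\ge0$, and averaging (S1) gives $\Delta^\top S\ge\mu\Delta^\top H\Delta$. Since $\mathbb EH=\Sigma$,
$$\Delta^\top\Sigma\Delta\le\Delta^\top\big[S/\mu-(H-\mathbb EH)\Delta\big].\tag{S2}$$
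The Cauchy–Schwarz inequality and $\|\Delta\|\le2W_\theta$ now give
$$\|\Sigma^{1/2}\Delta\|\le\frac{\|\Sigma^{-1/2}S\|}{\mu}+2W_\theta\,\|\Sigma^{-1/2}(H-\mathbb EH)\|_F.\tag{S3}$$

*The two variances.* The summands of $S$ are centered: with $F$ and $f$ evaluated at $w_i$,
$$\mathbb E[\psi_{y_i}'(w_i)\mid x_i,p_i]=(1-F)\frac f{1-F}-F\frac fF=0.$$
The variance of a mean of $n$ i.i.d. terms is at most $1/n$ times the second moment of one term. We have $\mathbb E\|\Sigma^{-1/2}x_i\|^2=d+1$ and $\|\Sigma^{-1/2}x_ix_i^\top\|_F\le W_x\|\Sigma^{-1/2}x_i\|$. Therefore
$$\mathbb E\|\Sigma^{-1/2}S\|^2\le\frac{C_{up}^2(d+1)}n,\qquad\mathbb E\|\Sigma^{-1/2}(H-\mathbb EH)\|_F^2\le\frac{W_x^2(d+1)}n.\tag{S4}$$
Taking $L^2$ norms in (S3), we conclude that
$$\mathbb E\big[\Delta^\top\Sigma\Delta\big]\le\Big(\frac{C_{up}}\mu+2W\Big)^2\,\frac{d+1}n\le\frac{K(d+1)}{n+1}.$$

Finally, $\psi_1'$ takes values in $[0,C_{up}]$ on $J$ and rises by at least $2W\mu$ across $J$. So $2W\le C_{up}/\mu$, which gives $K\le8C_{up}^2/\mu^2$. ∎

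### S.1.2 Proof of Theorem 1

Fix an exploitation period $t$ in episode $k$, and let $D=1+W_\theta GR$. By (1), (6) and $0\le\hat s_t<1$,
$$\|\hat\delta_t-\delta_t\|=\big\|A^{-1}\big[(\hat\beta-\beta_0)\hat s_t+\beta_0(\hat s_t-s_t)\big]\big\|\le\frac D{\lambda_A}\|\Delta\|.\tag{S5}$$

The argument of $g$ in (3) equals $\theta_0^\top x_t^0+\Delta^\top x_t^0-\hat\beta^\top(\hat\delta_t-\delta_t)$. The function $g$ is 1-Lipschitz, and $x_t^0$ is independent of $\Delta$. So, by (5), the expected regret in period $t$ is at most
$$L\,\mathbb E(p_t-p_t^*)^2\le2L\,\mathbb E\big[\Delta^\top\Sigma\Delta\big]+2LW_\theta^2\,\mathbb E\|\hat\delta_t-\delta_t\|^2.\tag{S6}$$
By (S5) and Lemma 1, this is at most $Q(d+1)/(a_k+1)$.

An exploration period costs at most $B$. Since $a_k\le\sqrt{C_a\ell_k}<a_k+1$, episode $k$ costs at most
$$Ba_k+\ell_k\frac{Q(d+1)}{a_k+1}\le\Big(B\sqrt{C_a}+\frac{Q(d+1)}{\sqrt{C_a}}\Big)\sqrt{\ell_k}.$$
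Only episodes with $\ell_k\le T$ contribute, and their values $\sqrt{\ell_k}$ sum to at most $\sqrt T\sum_{j\ge0}2^{-j/2}<4\sqrt T$. This proves (7). For $C_a=Q(d+1)/B$, the right side of (7) is $8\sqrt{BQ(d+1)T}$, and $64BQ=C_1^*+C_2^*/\lambda_A^2$. ∎

## S.2 Proofs for Unknown $A$

### S.2.1 Proof of Lemma 2

For any exploitation period $i$, (1) and (6) give
$$\Big\|\frac{\delta_i}{\hat s_i}-\gamma\Big\|=\|\gamma\|\,\frac{|s_i-\hat s_i|}{\hat s_i}\le\varepsilon_k.$$
By (4), $\hat\gamma$ is a convex combination of the vectors $\delta_i/\hat s_i$, with weights proportional to $\hat s_i^2$. Hence $\|\hat\gamma-\gamma\|\le\varepsilon_k$.

Either $\hat\delta_t=\delta_t$, or the display with $i=t$ gives
$$\|\hat\delta_t-\delta_t\|=\hat s_t\,\|\hat\gamma-\delta_t/\hat s_t\|\le2\varepsilon_k.\qquad∎$$

### S.2.2 Proof of Theorem 2

Let $D=2W_\theta GR/c$. If $\mathcal M=\emptyset$, then $\|\hat\delta_t-\delta_t\|\le W_\theta/\lambda_A$. Together with Lemma 2, this shows that in every exploitation period
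$$\|\hat\delta_t-\delta_t\|^2\le\frac{D^2\|\Delta\|^2+W_\theta^2\,\mathbb I(\mathcal M=\emptyset)}{\lambda_A^2}.$$
Insert this into (S6) and sum as in Section S.1.2. We obtain (7) with the extra term $2LW_\theta^4\,\mathbb EN/\lambda_A^2$, where $N$ counts the periods with $\mathcal M=\emptyset$.

If $\mathcal M$ is empty at some point in episode $k$, Definition 1 forces $\ell_k-\ell_0<1/\tau$. The first $k$ episodes contain $2\ell_k-\ell_0$ periods. Hence $N\le\ell_0+2/\tau\le(\ell_0+2)/\tau$, and the extra term is at most $C_4^*/(\tau\lambda_A^2)$. ∎

## S.3 Technical Lemmas

**Lemma S1.** Under Assumption 4, $f>0$, and $g(u)$ is the maximizer of $r_u$. Moreover $g>0$, $0\le g'<1$, $g''$ is bounded on bounded intervals, and (5) holds. If $\psi_1''>0$, then $g'>0$.

*Proof.* Since $F$ is strictly increasing, $0<F<1$. The ratio $f/F$ is nonincreasing, so a zero of $f$ would make $F$ constant to its right. Thus $f>0$.

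The hazard rate $h=\psi_1'=f/(1-F)$ is positive and nondecreasing. So $\phi'=1+h'/h^2\ge1$, and $\phi$ is an increasing bijection of $\mathbb R$. The formula $r_u'(p)=-f(p-u)[\phi(p-u)+u]$ shows that $g(u)$ is the maximizer of $r_u$. With $w=\phi^{-1}(-u)$, we have
$$g(u)=\frac1{h(w)},\qquad g'(u)=1-\frac1{\phi'(w)},\qquad g''(u)=-\frac{\phi''(w)}{\phi'(w)^3}.$$
These identities give the claims about $g$, $g'$ and $g''$.

On the compact set where $|u|\le W$ and $|p-g(u)|\le1$, the derivative $r_u''(p)$ is bounded. There (5) follows from Taylor's theorem and $r_u'(g(u))=0$. For $p\ge0$ with $|p-g(u)|>1$, the left side of (5) is at most $g(W)$, so any $L\ge g(W)$ suffices. ∎

The last lemma is needed only in the case that the proof of LYWS does not cover.

**Lemma S2.** Lemma 1 also holds when $C_{down}=0$.

*Proof.* For $w\in J$, let
$$m_y(w)=\min_{w'\in J}\int_0^1\psi_y''\big(w+\rho(w'-w)\big)\,d\rho .$$
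This function is continuous and nonnegative, and it is positive wherever $\psi_y''(w)>0$. Since
$$(1-F)\psi_1''+F\psi_0''=\frac{f^2}{F(1-F)}>0,$$
the number $\mu=\min_J[(1-F)m_1+Fm_0]$ is positive. Let $\bar\mu=\max_{y,w}m_y(w)\ge\mu$ and $b_i=m_{y_i}(w_i)/\mu$.

Inequality (S1) now holds with $\mu b_i$ in place of $\mu$. Redefine $H=\frac1n\sum_ib_ix_ix_i^\top$. Because $\mathbb E[b_i\mid x_i,p_i]\ge1$, we have $\mathbb EH\succeq\Sigma$, so (S2) and (S3) remain true. Because $0\le b_i\le\bar\mu/\mu$, the second bound in (S4) holds with an extra factor $(\bar\mu/\mu)^2$. Lemma 1 follows with $K=2(C_{up}+2W\bar\mu)^2/\mu^2$. ∎
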